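\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avg}{avg}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\title{Nearly Equidistant Transports in Multi-Marginal\\ Quadratic-Form and Distorted Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

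\begin{document}
\maketitle

\begin{abstract}
The diamond transport solves several quadratic-form optimal transport (QOT) problems with two marginals. We study QOT with $d$ compactly supported marginals on the line. The costs depend on the discrepancy $D=\sum_i\psi_i(|X_i-X_i'|)$ between two independent samples of the coupling, where the $\psi_i$ are continuous, nondecreasing and zero at zero. The marginals fix the mean of $D$, and the independent coupling typically leaves fluctuations of order $\sqrt d$. Our main result is that, under uniform Lipschitz and nondegeneracy conditions, some coupling keeps $D$ almost surely below its mean plus a constant independent of $d$. This covers the $\ell^1$ distance with any marginals on $[0,1]$ whose densities have a common positive lower bound. Under these conditions, one coupling solves the associated product-cost problem within a constant factor and minimizes every concave distorted expectation of $D$ within an additive constant. Two further results need only a common bound on the summands of $D$. If the summands are of negative type, the least variance of $D$ is the sum of their distance variances, up to an additive constant. In general, the excess of $D$ over its mean can be made $O(d^{1/3}\log d)$. This gives the exponential rate of the optimal rectangular cost for marginals on $[0,1]$ with uniformly bounded densities.

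\smallskip
\noindent\textbf{MSC classification 2020}: 49Q22; 62H05; 60E15
\end{abstract}

\section{Introduction}

Let $\Pi(\mu_1,\dots,\mu_d)$ be the set of couplings of compactly supported probability measures $\mu_1,\dots,\mu_d$ on $\R$. Draw $X$ and $X'$ independently from a coupling $\pi$, and put
\begin{equation}\label{eq:D}
 D_\pi=\sum_{i=1}^d\psi_i(|X_i-X_i'|),\qquad M=\E[D_\pi],
\end{equation}
where each $\psi_i$ is continuous and nondecreasing with $\psi_i(0)=0$. The number $M$ is the same for all couplings. We call $\pi$ \emph{$\Delta$-equidistant} if
\[
 D_\pi\le M+\Delta\quad\text{almost surely}.
\]
The bound is one-sided, but it implies $\E|D_\pi-M|\le2\Delta$, which explains the name.

In quadratic-form optimal transport (QOT), introduced by Wang and Zhang \cite{WZ1} for two marginals, one seeks to
\[
 \text{minimize}\quad \mathcal Q_c(\pi):=\iint c(x,x')\,\dd\pi(x)\,\dd\pi(x')\quad\text{over }\pi\in\Pi(\mu_1,\dots,\mu_d).
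\]
Their motivating example is a planner who distributes two resources with prescribed distributions and minimizes the mean squared discrepancy between two random individuals. In our notation, this is $\E[D_\pi^2]$ with $d=2$ and linear $\psi_i$. The diamond transport solves this problem \cite[Theorem 11]{WZ1}. For symmetric marginals, it also minimizes a large class of product costs, including the rectangular costs $|x_1-x_1'|^p|x_2-x_2'|^q$ with $1<p,q\le2$ \cite[Theorems 3 and 4]{WZ2}. In all these problems the aim is to offset a large difference in one coordinate by a small difference in the other.

We ask how far such offsetting can go with many marginals. The method of \cite{WZ2} couples two absolute values antimonotonically, and three nondegenerate continuous variables cannot be pairwise antimonotone. In classical optimal transport, the same obstacle led to the theory of joint mixability \cite{WW11,WW16}, which looks for couplings with constant sum. In particular, any number of copies of a law on $[0,1]$ can be coupled so that their sum stays within $1$ of its mean \cite[Corollary 2.3]{WW15}. That result cannot be applied to the summands of \eqref{eq:D}, because the law of $(X,X')$ must be a product $\pi\otimes\pi$. Its direct analogue is in fact false: for uniform marginals and the $\ell^1$ distance, every coupling has $\Var(D_\pi)\ge2d/45$. We show that the upper half of the classical bound nevertheless survives.

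Our results are as follows. None of them assumes symmetric marginals.
\begin{itemize}
\item Suppose that the summands of $D_\pi$ are uniformly Lipschitz in quantile coordinates and uniformly nondegenerate (Assumption \ref{ass}). Then there is a $C$-equidistant coupling with $C$ independent of $d$ (Theorem \ref{thm:main}). The marginals and the functions $\psi_i$ may all be different. As a consequence, Jensen's lower bound for the corresponding product costs is attained within a constant factor (Corollary \ref{cor:product}).
\item For arbitrary compactly supported marginals and summands of negative type bounded by $1$, we find the value of the planner's problem with $d$ resources up to an absolute constant (Theorem \ref{thm:variance}). It is $M^2$ plus the sum of the distance variances. This also shows that the constant in Theorem \ref{thm:main} cannot be replaced by $o(1)$.
\item For arbitrary compactly supported marginals and summands bounded by $1$, there is an $O(d^{1/3}\log d)$-equidistant coupling (Theorem \ref{thm:general}). For marginals on $[0,1]$ with uniformly bounded densities, it follows that logarithmic energies give the exponential rate of the optimal rectangular cost (Corollary \ref{cor:rect}).
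\item In distorted optimal transport (DOT) \cite{LWWZ}, expectations are replaced by distorted expectations. Under Assumption \ref{ass}, one coupling minimizes all concave distorted expectations of $D_\pi$ up to an additive constant (Corollary \ref{cor:dot}).
\end{itemize}

These results differ from those of \cite{WZ1,WZ2} in three ways. First, the number of marginals is arbitrary. Second, Theorems \ref{thm:main} and \ref{thm:general} use no positive definiteness, so they apply to nonconvex problems. Third, we locate optimal values up to stated errors and do not identify exact optimizers, so we do not recover the exact two-marginal results. The closest earlier construction that we know comes from experimental design. When $2d+1$ is prime, Wang, Xiao and Xu \cite{WXX} construct Latin hypercubes with $d$ points in dimension $d$ whose $\ell^1$ distances are all equal. Their designs imply Theorem \ref{thm:main} for those $d$, with uniform marginals and the unweighted $\ell^1$ distance. They rely on an arithmetic symmetry that general marginals do not have.

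Our proof of Theorem \ref{thm:main} builds a set of order $d$ nearly equidistant points, one point at a time. Each coordinate of the new point is a function of a Brownian motion, as in Bass's solution of the Skorokhod embedding problem \cite{Bass}. We adjust the correlations between these motions so that the predicted distances to the earlier points stay fixed. Steering a random walk away from linear constraints is an idea from balanced sampling \cite{DT} and discrepancy theory \cite{Bansal,LM}; see \cite{CGRT} for the related use of Gaussian couplings. Here every coordinate must keep its exact law, and the constraints are produced by the process itself. The main work is to show that these constraints stay well conditioned while their number grows to a fixed fraction of $d$.

Section \ref{sec:setup} introduces notation. Sections \ref{sec:qot} and \ref{sec:dot} state the results on QOT and DOT. Section \ref{sec:qap} states the discrete result behind Theorem \ref{thm:main}, together with an open problem. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conclusion} concludes.

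\section{Setup and notation}\label{sec:setup}

Throughout, $\mu_i$ and $\psi_i$ are as in \eqref{eq:D}, and infima over $\pi$ are taken over $\Pi(\mu_1,\dots,\mu_d)$. Let $q_i$ be the left-continuous quantile function of $\mu_i$, with $q_i(0)=\min\operatorname{supp}\mu_i$. For $u,v\in[0,1]$, define
\[
 k_i(u,v)=\psi_i(|q_i(u)-q_i(v)|),\qquad m_i(u)=\int_0^1k_i(u,v)\,\dd v,\qquad \bar m_i=\int_0^1m_i(u)\,\dd u .
\]
Then $M=\sum_i\bar m_i$. We write $K=\max_i\sup k_i$ and exclude the trivial case $K=0$. Put
\[
 k_i^0(u,v)=k_i(u,v)-m_i(u)-m_i(v)+\bar m_i,\qquad V=\sum_{i=1}^d\iint k_i^0(u,v)^2\,\dd u\,\dd v .
\]
The $i$th term of $V$ is the (squared) \emph{distance variance} of $\mu_i$ \cite{SRB,Lyons}. We say that $\psi_i$ is of \emph{negative type} if $\psi_i(|x-x'|)$ is the squared distance between the images of $x$ and $x'$ under some map from $\R$ to a Hilbert space. This holds for $\psi_i(s)=s^p$ with $0<p\le2$.

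The letter $G$ denotes a standard normal variable and $\Phi$ its distribution function. For a finite set $S\subset\R$, we write $\avg_Sf$ for the average of $f$ over $S$, and $q_S$ for the quantile function of the uniform law on $S$. The order $\preceq$ is the positive semidefinite order, and $[n]=\{1,\dots,n\}$. We use the Hoeffding and Chernoff bounds also for sampling without replacement, as permitted by \cite[Theorem 4]{Hoeffding}.

\section{Nearly equidistant transports in QOT}\label{sec:qot}

\subsection{A dimension-free bound}\label{sec:31}

\begin{assumption}\label{ass}
There are $\kappa>0$ and $L_1,\dots,L_d>0$ such that, for each $i$,
\begin{enumerate}
\item $k_i$ is $L_i$-Lipschitz in each variable;
\item $\max m_i-\min m_i\ge\kappa L_i$.
\end{enumerate}
We write $L=\max_iL_i$.
\end{assumption}

Condition (i) allows small adjustments of a point. Condition (ii) ensures that adjustments have a noticeable effect on distances.

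\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds. There are a constant $C$, depending only on $\kappa$, and a coupling $\pi^*\in\Pi(\mu_1,\dots,\mu_d)$ such that
\[
 D_{\pi^*}\le M+CL\quad\text{almost surely}.
\]
If $L_1=\dots=L_d$, then $\pi^*$ can be chosen so that, in addition, $\PP(|D_{\pi^*}-M|>CL)\le C/d$.
\end{theorem}

\begin{example}\label{ex:ass}
Fix $\beta\in(0,1]$.
\begin{enumerate}
\item Let $\mu_i$ be supported on an interval of length $\ell_i>0$ and dominate $\beta$ times the uniform law on that interval. Atoms and singular parts are allowed. Let $\psi_i(s)=\theta_is^{p_i}$ with $\theta_i>0$ and $1\le p_i\le2$. Then Assumption \ref{ass} holds with $L_i=2\theta_i\ell_i^{p_i}/\beta$ and $\kappa=\beta^2/12$.
\item Let each $\mu_i$ be a law on $[0,1]$ with density between $\beta$ and $1/\beta$. Let every $\psi_i$ equal a function $\psi$ that is $C^1$ and strictly increasing on $[0,1]$. Then Assumption \ref{ass} holds with $L_1=\dots=L_d$ and $\kappa$ depending only on $\beta$ and $\psi$.
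\end{enumerate}
\end{example}

\begin{corollary}\label{cor:product}
Under Assumption \ref{ass}, every nondecreasing convex function $H$ satisfies
\[
 H(M)\le\inf_\pi\E[H(D_\pi)]\le\E[H(D_{\pi^*})]\le H(M+CL).
\]
In particular, let $c(x,x')=\prod_ih_i(|x_i-x_i'|)$, where the $h_i$ are positive, continuous and nondecreasing, and suppose that Assumption \ref{ass} holds for $\psi_i=\log(h_i/h_i(0))$. Then
\[
 \Lambda\le\inf_\pi\mathcal Q_c(\pi)\le e^{CL}\Lambda,\qquad\text{where}\quad \log\Lambda=\sum_{i=1}^d\iint\log h_i(|x-x'|)\,\dd\mu_i(x)\,\dd\mu_i(x').
\]
\end{corollary}

By Example \ref{ex:ass}(ii), this applies to the costs $\exp(\lambda\|x-x'\|_1)$ and $\prod_i(\epsilon+|x_i-x_i'|)^p$ for fixed $\lambda,\epsilon,p>0$ and marginals as in that example. For these costs and identical such marginals, the independent coupling misses $\Lambda$ by a factor that is exponential in $d$.

\subsection{The planner's problem and sharpness}\label{sec:32}

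Since $\E[D_\pi^2]=M^2+\Var(D_\pi)$, the planner's problem asks for the least variance of $D_\pi$. The next result does not use Assumption \ref{ass}.

\begin{theorem}\label{thm:variance}
If every $\psi_i$ is of negative type, then
\[
 V\le\inf_\pi\Var(D_\pi)\le V+200K^2 .
\]
Moreover, every coupling satisfies $\E[(D_\pi-M)_+]\ge V/(2dK)$.
\end{theorem}

The lower bound comes from the nonnegativity of distance covariance \cite{SRB,Lyons}. The new part is the upper bound.

\begin{example}
For uniform marginals on $[0,1]$ and $\psi_i(s)=s$, we have $M=d/3$, $V=2d/45$ and $K=1$. The planner's value is therefore $d^2/9+2d/45+O(1)$, whereas independence gives $d^2/9+d/18$. No coupling is $\Delta$-equidistant with $\Delta<1/45$, so Theorem \ref{thm:main} has the optimal order in $d$.
\end{example}

Theorems \ref{thm:main} and \ref{thm:variance} are compatible because the variance can be carried by rare pairs of individuals who are unusually close. Together they determine the order of every central moment.

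\begin{corollary}\label{cor:moments}
Let $\mu_i=\mu$ and $\psi_i=\psi$ for all $i$, where $\psi$ is of negative type and Assumption \ref{ass} holds. For fixed $s\ge1$, up to constant factors independent of $d$,
\[
 \inf_\pi\E|D_\pi-M|^s\asymp\begin{cases}d^{s-1},&1\le s\le2,\\ d^{s/2},&s\ge2.\end{cases}
\]
\end{corollary}

\subsection{Arbitrary marginals and rectangular costs}\label{sec:33}

Without Assumption \ref{ass} we prove a weaker bound, which is still of smaller order than $\sqrt d$.

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ such that, for $d\ge2$ and all $\mu_i,\psi_i$ as in \eqref{eq:D}, some coupling satisfies $D_\pi\le M+CKd^{1/3}\log d$ almost surely.
\end{theorem}

Write $I(\mu)=\iint\log|x-x'|\,\dd\mu(x)\,\dd\mu(x')$.

\begin{corollary}\label{cor:rect}
Let $d\ge2$, let each $\mu_i$ be a law on $[0,1]$ with density at most $\rho$, and let $c(x,x')=\prod_i|x_i-x_i'|^{p_i}$ with $0<p_i\le p$. Then
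\[
 0\le\log\inf_\pi\mathcal Q_c(\pi)-\sum_{i=1}^dp_iI(\mu_i)\le Cd^{1/3}\log^2d,
\]
where $C$ depends only on $p$ and $\rho$.
\end{corollary}

The uniform law has $I(\mu)=-3/2$. Hence the least expected volume of the box spanned by two independent samples of a $d$-dimensional copula is $e^{-3d/2+o(d)}$. The independent copula gives $3^{-d}$.

\section{Nearly equidistant transports in DOT}\label{sec:dot}

Let $g:[0,1]\to[0,1]$ be nondecreasing with $g(0)=0$ and $g(1)=1$. The distorted expectation of $Z\ge0$ is $\mathcal E^g[Z]=\int_0^\infty g(\PP(Z>t))\,\dd t$. In \cite{LWWZ,WZ2} it is applied to the cost of one sample. We apply it to $D_\pi$. A concave $g$ then describes a planner who gives extra weight to the most unequal pairs.

\begin{corollary}\label{cor:dot}
Under Assumption \ref{ass}, for every concave $g$,
\[
 M\le\inf_\pi\mathcal E^g[D_\pi]\le\mathcal E^g[D_{\pi^*}]\le M+CL .
\]
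If every $\psi_i$ is of negative type, the lower bound improves to $M+(2g(1/2)-1)V/(2dK)$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{thm:main}. By concavity, $g(u)-u\ge(2g(1/2)-1)\min\{u,1-u\}\ge0$. If $t_0$ is a median of $D_\pi$, then
\[
 \int_0^\infty\min\{\PP(D_\pi>t),\PP(D_\pi\le t)\}\,\dd t=\E|D_\pi-t_0|\ge\tfrac12\E|D_\pi-M|=\E[(D_\pi-M)_+].
\]
Both lower bounds follow, the second by Theorem \ref{thm:variance}.
\end{proof}

\section{A discussion on QAP}\label{sec:qap}

The discrete form of our problem is a quadratic assignment problem (QAP) with $d$ permutations. Given permutations $\sigma_1,\dots,\sigma_d$ of $[N]$, individual $a$ receives the level $\sigma_i(a)/N$ of resource $i$. The discrepancies are
\[
 S_{ab}=\sum_{i=1}^dk_i\big(\sigma_i(a)/N,\sigma_i(b)/N\big),\qquad a,b\in[N].
\]
Their sum does not depend on the permutations, so a convex objective favors making them equal. For $\kappa>0$, let $\mathcal K_\kappa$ be the set of symmetric functions $k:[0,1]^2\to[0,1]$ that vanish on the diagonal, are $1$-Lipschitz in each variable, and are such that $u\mapsto\int_0^1k(u,v)\,\dd v$ has oscillation at least $\kappa$.

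\begin{proposition}\label{prop:qap}
For every $\kappa>0$ there are $\gamma>0$ and $d_0$ with the following property. If $d\ge d_0$ and $k_1,\dots,k_d\in\mathcal K_\kappa$, then there are $N\ge\max\{2,\gamma d/2\}$ and permutations of $[N]$ for which all $S_{ab}$ with $a\ne b$ lie in one interval of length $1$.
\end{proposition}

Passing from $N$ individuals to a coupling with the exact marginals costs $O(d/N)$. This is why Theorem \ref{thm:main} needs $N$ of order $d$. We leave the following questions open.

\begin{problem}
Can the bound in Theorem \ref{thm:general} be improved to $CK$, or to $K$ times a power of $\log d$? Can the error in Corollary \ref{cor:rect} be improved to $O(\log d)$?
\end{problem}

\section{Proofs of results in Sections \ref{sec:qot} and \ref{sec:qap}}\label{sec:proofs}

\subsection{Auxiliary results}

Call a subspace $E\subseteq\R^d$ \emph{spread} if $\|\xi\|_\infty^2\le\|\xi\|_2^2/6$ for all $\xi\in E$. The construction in the first lemma is that of \cite[Theorem 4.2]{SCPW}. We give the proof because we need the additional bounds.

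\begin{lemma}\label{lem:cov}
To every spread subspace $E$ one can assign, measurably, a matrix $\Sigma(E)$ with unit diagonal such that $0\preceq\Sigma(E)\preceq2I$ and $\Sigma(E)\xi=0$ for all $\xi\in E$. If $E$ is spanned by a unit vector $\xi$, then $|\Sigma(E)_{ij}|\le4|\xi_i\xi_j|$ for $i\ne j$.
\end{lemma}

\begin{proof}
Let $\mathsf P$ be the orthogonal projection onto $E$ and $\mathsf Q=I-\mathsf P$. Since $E$ is spread, $\sum_j\mathsf P_{ij}^2=\mathsf P_{ii}\le1/6$. Let $A=(\mathsf Q_{ij}^2)_{i,j}$. The absolute values of the entries in row $i$ of $I-A$ sum to $3\mathsf P_{ii}-2\mathsf P_{ii}^2\le1/2$. Hence $\lambda=\sum_{j\ge0}(I-A)^j\mathbf 1$ solves $A\lambda=\mathbf 1$ and has entries in $[0,2]$. The matrix $\Sigma(E)=\mathsf Q\operatorname{diag}(\lambda)\mathsf Q$ has the required properties. If $\mathsf P=\xi\xi^\top$, its off-diagonal entries are $\xi_i\xi_j(\sum_l\lambda_l\xi_l^2-\lambda_i-\lambda_j)$.
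\end{proof}

The second lemma shows that coordinates driven by such matrices concentrate almost as well as independent ones.

\begin{lemma}\label{lem:holder}
Let $Z^1,\dots,Z^T$ be random vectors in $\R^d$. Suppose that, given its predecessors, each $Z^t$ is centered Gaussian with a covariance matrix that has unit diagonal and is $\preceq2I$. For each $i$, let $F_i$ be a bounded Borel function of $(Z_i^1,\dots,Z_i^T)$. Then
\begin{equation}\label{eq:holder}
 \E\Big[\exp\sum_iF_i\Big]\le\prod_i\big(\E[e^{2F_i}]\big)^{1/2}.
\end{equation}
If $|F_i|\le\delta$ for all $i$, then for $t>0$,
\begin{equation}\label{eq:conc}
 \PP\Big(\Big|\sum_i(F_i-\E[F_i])\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{4d\delta^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We use the Brascamp--Lieb inequality in the form of \cite[Theorem 1(i)]{CDP}: if $Z$ is a centered Gaussian vector whose covariance has unit diagonal and is $\preceq2I$, then $\E\prod_if_i(Z_i)\le\prod_i(\E f_i(G)^2)^{1/2}$ for all nonnegative measurable $f_i$. Apply it to $Z^T$, conditionally on the earlier vectors. This replaces $e^{F_i}$ by its Gaussian $L^2$ norm in the last variable, which is a function of $(Z_i^1,\dots,Z_i^{T-1})$. Since $Z_i^1,\dots,Z_i^T$ are independent standard normal variables, iteration gives \eqref{eq:holder}. With Hoeffding's lemma, we obtain $\E\exp(\lambda\sum_i(F_i-\E[F_i]))\le e^{d\lambda^2\delta^2}$ for all real $\lambda$, which implies \eqref{eq:conc}.
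\end{proof}

Let $\tau(u)=2\operatorname{dist}(u,\mathbb Z)$ and $T_\alpha(z)=\tau(\Phi(z)+\alpha)$ for $\alpha\in\R$. Each $T_\alpha$ is $1$-Lipschitz, and $T_\alpha(G)$ is uniform on $[0,1]$. For $k\in\mathcal K_\kappa$, define the $1$-Lipschitz function
\[
 \phi_{k,\alpha}(y)=\E[G\,k(T_\alpha(G),y)],\qquad y\in[0,1].
\]

\begin{lemma}\label{lem:param}
There is $c_0=c_0(\kappa)>0$ such that for every $k\in\mathcal K_\kappa$ there are $\alpha,\alpha'$ with $|\E[\phi_{k,\alpha}(U)]|\ge c_0$ and $\Var(\phi_{k,\alpha'}(U))\ge c_0$, where $U$ is uniform on $[0,1]$.
\end{lemma}

\begin{proof}
We first show that a continuous $f$ with $\E[Gf(T_\alpha(G))]=0$ for all $\alpha$ is constant. The expectation equals $\int_0^1\Phi^{-1}(u)f(\tau(u+\alpha))\,\dd u$. Its $j$th Fourier coefficient in $\alpha$ is that of $f\circ\tau$, multiplied by $\int_0^1\Phi^{-1}(u)e^{2\pi\mathrm iju}\,\dd u$. For $j\ne0$ this factor has nonzero imaginary part, because $\Phi^{-1}$ is strictly increasing. So $f\circ\tau$ is constant.

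Applying this to the nonconstant function $\int_0^1k(\cdot,v)\,\dd v$ gives $\sup_\alpha|\E[\phi_{k,\alpha}(U)]|>0$. Suppose that every $\phi_{k,\alpha}$ is constant. Then $k(\cdot,y)-k(\cdot,y')$ is constant for all $y,y'$. Evaluating it at $y$ and at $y'$ gives $k(y,y')=0$, which contradicts $k\in\mathcal K_\kappa$. So $\sup_\alpha\Var(\phi_{k,\alpha}(U))>0$. Both suprema are continuous in $k$ for the uniform norm, and $\mathcal K_\kappa$ is compact.
\end{proof}

The last lemma reduces equidistance to conditions that can be met one individual at a time. Let $\Gamma=\{1/n,2/n,\dots,1\}$, and let $k_1,\dots,k_d$ be symmetric functions on $\Gamma^2$ that vanish on the diagonal. Consider an array $(y_i^l)$ in which each \emph{column} $(y_i^1,\dots,y_i^n)$ is an ordering of $\Gamma$. The \emph{pool} of column $i$ before \emph{row} $l$ is $P_i^l=\{y_i^l,\dots,y_i^n\}$, of size $n_l=n-l+1$. Define
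\[
 f_i^{l,0}(y)=\avg_{P_i^l}k_i(y,\cdot),\qquad f_i^{l,e}(y)=k_i(y,y_i^e)\quad(1\le e<l).
\]
The pools and these functions are determined by the rows before $l$. The \emph{imbalances} of row $l$ are
\[
 \varepsilon_{l,e}=\sum_{i=1}^d\Big(f_i^{l,e}(y_i^l)-\avg_{P_i^l}f_i^{l,e}\Big),\qquad0\le e<l .
\]
Given an integer $r\ge0$ with $n-2r\ge2$, call row $l$ \emph{active} if $r<l\le n-r$. Call $(l,e)$ \emph{relevant} if $l$ is active and either $e=0$ or $r<e<l$. Put $s_{ab}=\sum_ik_i(y_i^a,y_i^b)$.

\begin{lemma}\label{lem:tele}
Let $\mathsf A_l$ be the sum over $i$ of the average of $k_i$ over pairs of distinct points of $P_i^l$. If $|\varepsilon_{l,e}|\le\varepsilon$ for all relevant $(l,e)$, then $|s_{ab}-\mathsf A_{r+1}|\le8\varepsilon(1+\log n)$ for all active $a<b$.
\end{lemma}

\begin{proof}
For $a<l$, let $\mathsf R_{a,l}=\sum_i\avg_{P_i^l}k_i(y_i^a,\cdot)$. Since $k_i$ vanishes on the diagonal, the definitions give
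\[
 s_{al}=\mathsf R_{a,l}+\varepsilon_{l,a},\qquad \mathsf R_{l,l+1}=\mathsf A_l+\frac{n_l}{n_l-1}\varepsilon_{l,0}\quad(n_l\ge2).
\]
Removing row $l$ from the pools gives $n_l\mathsf R_{a,l}=(n_l-1)\mathsf R_{a,l+1}+s_{al}$ and $n_l\mathsf A_l=(n_l-2)\mathsf A_{l+1}+2\mathsf R_{l,l+1}$. Therefore
\[
 \mathsf R_{a,l+1}=\mathsf R_{a,l}-\frac{\varepsilon_{l,a}}{n_l-1}\quad(n_l\ge2),\qquad
 \mathsf A_{l+1}=\mathsf A_l-\frac{2n_l\,\varepsilon_{l,0}}{(n_l-1)(n_l-2)}\quad(n_l\ge3).
\]
Pass successively from $\mathsf A_{r+1}$ to $\mathsf A_a$, $\mathsf R_{a,a+1}$, $\mathsf R_{a,b}$ and $s_{ab}$. The four errors are at most $4\varepsilon(1+\log n)$, $2\varepsilon$, $\varepsilon(1+\log n)$ and $\varepsilon$.
\end{proof}

\subsection{Proof of the result in Section \ref{sec:qap}}

\begin{proof}[Proof of Proposition \ref{prop:qap}]
The constant $\gamma\in(0,1)$ will be chosen in Step III. The constants $c_0,c_1,c_2,C_1$ depend only on $\kappa$, and not on $\gamma$. We take $d$ large in terms of $\kappa$ and $\gamma$. An event holds \emph{with high probability} if its probability tends to one as $d\to\infty$, uniformly in $k_1,\dots,k_d$. Put
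\[
 n=\lfloor\gamma d\rfloor,\qquad r=\lfloor n^{9/10}\rfloor,\qquad N=n-2r,\qquad\eta=n^{-4/5},\qquad J=d^{12},
\]
and $t_j=j(1-\eta^2)/J$ for $0\le j\le J$. We construct a random array with $n$ rows and keep its $N$ active rows. The last $r$ rows are discarded because their pools are too coarse. The first $r$ rows supply randomness needed in Step III.

\step{Step I: the construction.}
By Lemma \ref{lem:param}, choose $T_i=T_{\alpha_i}$ and $\phi_i=\phi_{k_i,\alpha_i}$ so that
\begin{equation}\label{eq:types}
 |\E[\phi_i(U)]|\ge c_0\ \text{ for odd }i,\qquad\Var(\phi_i(U))\ge c_0\ \text{ for even }i.
\end{equation}
Suppose that the rows before $l$ have been generated. We run a process $(B^l(t))_{0\le t\le1}$ in $\R^d$, started at zero, and set
\[
 y_i^l=Y_i^l(B_i^l(1)),\qquad\text{where }Y_i^l=q_{P_i^l}\circ T_i .
\]
For $f:\Gamma\to\R$, let $F(t,z)=\E_G[f(Y_i^l(z+\sqrt{1-t}\,G))]$, where $\E_G$ integrates only over an independent $G$. For $t<1$, define
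\begin{equation}\label{eq:nabla}
 \nabla_i^lf(t)=\partial_zF(t,B_i^l(t))=\frac1{\sqrt{1-t}}\,\E_G\Big[G\,f\big(Y_i^l(B_i^l(t)+\sqrt{1-t}\,G)\big)\Big].
\end{equation}
For active $l$, let $E^l(t)\subseteq\R^d$ be the span of the vectors $(\nabla_i^lf_i^{l,e}(t))_{i\in[d]}$ over all $e$ with $(l,e)$ relevant.

The process $B^l$ is a driftless Brownian motion whose covariance matrix is updated at the times $t_j$. On $[t_j,t_{j+1}]$ with $j<J$, the covariance is $\Sigma(E^l(t_j))$ if $l$ is active and $E^l(t_j)$ is spread. In all other cases, and on $[t_J,1]$, it is the identity.

All these matrices have unit diagonal. So, for fixed $i$, the processes $B_i^1,\dots,B_i^n$ are independent standard Brownian motions. Column $i$ is a function of these processes alone, and it is a uniformly random ordering of $\Gamma$. The columns are dependent, but Lemma \ref{lem:holder} applies to the normalized increments over the successive time intervals.

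\step{Step II: the pools are regular.}
For active $l$, the pool $P=P_i^l$ is a uniformly random subset of $\Gamma$ of its size, and both $P$ and $\Gamma\setminus P$ have at least $r$ points. Call $P$ \emph{regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item $|q_P(u)-q_P(u')|\le2|u-u'|+\eta$ for all $u,u'\in[0,1]$;
\item $|q_S(u)-u|\le n^{-2/5}$ for all $u\in[0,1]$ and $S\in\{P,\Gamma\setminus P\}$;
\item $y\mapsto\avg_Pk_i(y,\cdot)-\avg_{\Gamma\setminus P}k_i(y,\cdot)$ is $n^{-2/5}$-Lipschitz on $\Gamma$.
\end{enumerate}
Property (R1) holds if every interval containing $\ell\ge\eta n-1$ points of $\Gamma$ contains at least $\frac23\ell|P|/n$ points of $P$; for this we use the Chernoff bound. For (R2), apply Hoeffding's inequality to the indicators of initial segments of $\Gamma$. For (R3), apply it to the $[-1,1]$-valued functions $n(k_i(y+1/n,\cdot)-k_i(y,\cdot))$. Each of these $O(n^2)$ estimates fails with probability at most $2\exp(-crn^{-4/5})$ for an absolute $c>0$, and $rn^{-4/5}\sim n^{1/10}$. So with high probability all pools of all active rows are regular.

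Suppose that $P_i^l$ is regular, $f$ is $\lambda$-Lipschitz on $\Gamma$, and $t\le t_J$, so that $\sqrt{1-t}\ge\eta$. Subtracting the constant $f(Y_i^l(B_i^l(t)))$ from $f$ in \eqref{eq:nabla} and using (R1), we obtain
\begin{equation}\label{eq:grad}
 |\nabla_i^lf(t)|\le3\lambda .
\end{equation}

\step{Step III: the subspaces are spread.}
Fix an active $l$ and $j<J$, and omit $l$ and $t_j$ from the notation. For $y\in\Gamma$, let $\varphi_i(y)=\nabla_i[k_i(\cdot,y)]$. Let $p_i$ and $\bar p_i$ be the averages of $\varphi_i$ over $P_i$ and over $\Gamma\setminus P_i$. Let $v_i$ be the variance of $\varphi_i$ under the uniform law on $\Gamma\setminus P_i$. If $P_i$ is regular, then \eqref{eq:grad} and (R3) give
\begin{equation}\label{eq:phibound}
 |\varphi_i|\le3,\qquad|\bar p_i-p_i|\le3n^{-2/5}.
\end{equation}

\emph{Parametrizing the subspace.}
A vector in $E$ has coordinates $u_0p_i+\sum_{1\le e<l}u_e\varphi_i(y_i^e)$, where $u_1=\dots=u_r=0$. Put $\omega=\sum_{1\le e<l}u_e$, $w_e=u_e-\omega/(l-1)$ and $s=u_0+\omega$. The coordinates become
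\[
 \xi_i(w,\omega,s)=W_i(w)+\omega(\bar p_i-p_i)+sp_i,\qquad W_i(w)=\sum_{1\le e<l}w_e\varphi_i(y_i^e).
\]
We have $\sum_ew_e=0$, and the first $r$ entries of $w$ show that $\|w\|_2\ge\sqrt r\,|\omega|/n$. So every nonzero vector of $E$ is a multiple of $\xi(\theta)$ for some $\theta$ in the deterministic set
\[
 \Theta=\Big\{(w,\omega,s):\ \sum_ew_e=0,\quad\max\{\|w\|_2,|s|/\sqrt n\}=1,\quad|\omega|\le n/\sqrt r\Big\}.
\]
If $\theta\in\Theta$ and $P_i$ is regular, then \eqref{eq:phibound} gives
\begin{equation}\label{eq:sup}
 |\omega(\bar p_i-p_i)|\le4n^{3/20},\qquad|\xi_i(\theta)|\le7\sqrt n .
\end{equation}
It remains to bound $\|\xi(\theta)\|_2$ from below, uniformly on $\Theta$.

\emph{One column.}
Condition on a regular value of $P_i$ and on $B_i^l(t_j)$. This fixes $\varphi_i,p_i,\bar p_i,v_i$, while $(y_i^e)_{e<l}$ is still a uniformly random ordering of $\Gamma\setminus P_i$. Under this conditional law, for $\sum_ew_e=0$,
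\begin{equation}\label{eq:W}
 \E[W_i(w)]=0,\qquad\E[W_i(w)^2]=\frac{l-1}{l-2}\,v_i\|w\|_2^2,\qquad\E[e^{\lambda W_i(w)}]\le e^{9\lambda^2\|w\|_2^2}\quad(\lambda\in\R).
\end{equation}
To obtain the last bound, replace $\varphi_i$ by $\varphi_i-\bar p_i$, and use the Cauchy--Schwarz inequality to separate the positive and the negative weights. A random permutation of fixed numbers is negatively associated \cite{JP}. So, for weights of one sign, the exponential moment is at most the product of the individual ones, and Hoeffding's lemma applies to each.

Now condition on a regular $P_i$ only. Since $\partial_zF(t,B_i^l(t))$ is a martingale,
\[
 \E[\varphi_i(y)\mid P_i]=\E_G\big[G\,k_i(q_{P_i}(T_i(G)),y)\big].
\]
By (R2), the composition of this function of $y$ with $q_{P_i}$, or with $q_{\Gamma\setminus P_i}$, is uniformly within $2n^{-2/5}$ of $\phi_i$. By \eqref{eq:types} and the convexity of the variance, we get $|\E[p_i\mid P_i]|\ge c_0/2$ for odd $i$ and $\E[v_i\mid P_i]\ge c_0/2$ for even $i$. As $|p_i|\le3$ and $v_i\le9$, it follows that
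\begin{equation}\label{eq:events}
 \PP(|p_i|\ge c_0/4\mid P_i)\ge\frac{c_0}{12}\quad(i\text{ odd}),\qquad
 \PP(v_i\ge c_0/4\mid P_i)\ge\frac{c_0}{36}\quad(i\text{ even}).
\end{equation}

We claim that there is $c_1\in(0,1)$ such that, for each $\theta\in\Theta$, the bound
\begin{equation}\label{eq:smallball}
 \PP(|\xi_i(\theta)|\ge c_1\mid P_i)\ge c_1\quad\text{whenever $P_i$ is regular}
\end{equation}
holds either for all even $i$ or for all odd $i$. There are two cases.
\begin{itemize}
\item Suppose that $\|w\|_2=1$, and let $i$ be even. On $\{v_i\ge c_0/4\}$, \eqref{eq:W} shows that $W=W_i(w)$ has conditional mean zero, conditional variance at least $c_0/4$, and bounded conditional fourth moment. Hence $\E[W_+]=\E[W_-]\ge\frac12\E[W^2]^{3/2}\E[W^4]^{-1/2}$ is bounded below. By the Paley--Zygmund inequality, each of $\{W\ge c\}$ and $\{W\le-c\}$ has conditional probability at least $c$, for some $c=c(\kappa)>0$. The other terms of $\xi_i$ are constant under the conditioning, so $|\xi_i|\ge c$ on one of these two events. Now use \eqref{eq:events}.
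\item Suppose that $|s|=\sqrt n$, and let $i$ be odd. By \eqref{eq:W} and Chebyshev's inequality, $|W_i(w)|\le6$ with conditional probability at least $1/2$. If also $|p_i|\ge c_0/4$, then $|\xi_i|\ge c_0\sqrt n/4-6-4n^{3/20}\ge1$. Again use \eqref{eq:events}.
\end{itemize}

\emph{All columns.}
Let $\mathcal R$ be the event that $P_1,\dots,P_d$ are regular. Fix $\theta\in\Theta$. Let $\chi_i$ be the indicator of the event that $P_i$ is irregular or $|\xi_i(\theta)|\ge c_1$. It depends only on the increments of coordinate $i$, and $\sum_i\E[\chi_i]\ge c_1d/3$ by \eqref{eq:smallball}. With $c_2=c_1^2/12$, inequality \eqref{eq:conc} gives
\begin{equation}\label{eq:lower}
 \PP\big(\mathcal R\cap\{\|\xi(\theta)\|_1<2c_2d\}\big)\le2e^{-c_1^2d/144}.
\end{equation}
Next, fix a unit vector $w$ with zero sum. Apply \eqref{eq:holder} to $F_i=|W_i(w)|\mathbf 1_{\{P_i\text{ regular}\}}$. By \eqref{eq:W}, $\E[e^{2F_i}]\le2e^{36}$, so $\PP(\sum_iF_i>20d)\le e^{-d}$. These unit vectors have a $\frac12$-net of size at most $5^n$. Thus, on $\mathcal R$ and outside an event of probability $5^ne^{-d}$,
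\begin{equation}\label{eq:upper}
 \sum_i|W_i(w)|\le40d\,\|w\|_2\quad\text{for all $w$ with zero sum}.
\end{equation}

Choose $\Theta_0\subset\Theta$ so that every point of $\Theta$ is approximated by a point of $\Theta_0$, within $c_2/80$ in $w$ (in Euclidean norm) and within $c_2/20$ in each of $\omega$ and $s$. The two scalar coordinates contribute only a factor polynomial in $n$, so a volume bound gives $|\Theta_0|\le C_1^n$. By \eqref{eq:phibound} and \eqref{eq:upper}, the approximation changes $\xi$ by at most $c_2d$ in the $\ell^1$ norm.

Now fix $\gamma$ so small that
\[
 5^\gamma\le e^{1/2},\qquad C_1^\gamma\le e^{c_1^2/288},\qquad294\gamma\le c_2^2 .
\]
Take a union bound in \eqref{eq:lower} over $\Theta_0$. On $\mathcal R$, and outside an event of probability $e^{-d/2}+2e^{-c_1^2d/288}$, we have $\|\xi(\theta)\|_1\ge c_2d$ for all $\theta\in\Theta$. By \eqref{eq:sup},
\[
 \|\xi(\theta)\|_2^2\ge c_2^2d\ge294n\ge6\|\xi(\theta)\|_\infty^2 ,
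\]
so $E$ is spread. There are at most $d^{13}$ pairs $(l,j)$. Hence, with high probability, $E^l(t_j)$ is spread for all active $l$ and all $j<J$.

\step{Step IV: the imbalances are small.}
Fix a relevant pair $(l,e)$. Let $F_i$ be the function $F$ of Step I for $f=f_i^{l,e}$, and put $z_i(t)=\nabla_i^lf_i^{l,e}(t)$. Since $T_i(G)$ is uniform, $F_i(0,0)=\avg_{P_i^l}f_i^{l,e}$. By It\^o's formula,
\begin{align*}
 \varepsilon_{l,e}={}&\sum_{j<J}\big\langle z(t_j),B^l(t_{j+1})-B^l(t_j)\big\rangle
 +\sum_i\sum_{j<J}\int_{t_j}^{t_{j+1}}(z_i(t)-z_i(t_j))\,\dd B_i^l(t)\\
 &+\sum_i\big(f_i^{l,e}(y_i^l)-F_i(t_J,B_i^l(t_J))\big).
\end{align*}

If all the subspaces are spread, the first sum vanishes, because $z(t_j)\in E^l(t_j)$ lies in the kernel of the covariance matrix.

For the second sum, $|f_i^{l,e}|\le1$ gives $|\partial_z^2F_i|\le2\eta^{-2}$ on $[0,t_J]\times\R$. Since $\dd z_i=\partial_z^2F_i\,\dd B_i^l$, we have $\E[(z_i(t)-z_i(t_j))^2]\le4\eta^{-4}/J$ for $t\in[t_j,t_{j+1}]$. So the second sum has $L^2$ norm at most $2d\eta^{-2}J^{-1/2}\le2d^{-3}$. Its absolute value exceeds $1/d$ with probability at most $4d^{-4}$.

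For the third sum, condition on the whole construction up to time $t_J$ of row $l$. The terms are then independent and centered. If the pools are regular, (R1) shows that $f_i^{l,e}(y_i^l)$ is within $\eta(2|G_i|+1)$ of a constant, where $G_i=(B_i^l(1)-B_i^l(t_J))/\eta$ is standard normal. So each term is sub-Gaussian with parameter $O(\eta)$. The absolute value of the sum exceeds $\eta\sqrt d\log d$ with probability at most $2e^{-c\log^2d}$, for an absolute $c>0$.

There are at most $d^2$ relevant pairs. So with high probability all their imbalances are $O(d^{-3/10}\log d)$. By Lemma \ref{lem:tele}, the numbers $s_{ab}$ for distinct active $a,b$ then lie in an interval of length $1/2$.

\step{Step V: removing the inactive rows.}
Let $\Gamma_i$ be the set of the $N$ active entries of column $i$. For active $a$, let $\sigma_i(a)$ be the rank of $y_i^a$ in $\Gamma_i$. We index the individuals by the active rows. If $y_i^a=j/n$, and $O_j$ is the number of points of $\Gamma\setminus\Gamma_i$ in $[0,j/n]$, then
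\[
 \frac{\sigma_i(a)}N-y_i^a=\frac{2rj/n-O_j}N .
\]
Call $\Gamma_i$ \emph{good} if $|O_j-2rj/n|\le n^{0.47}$ for all $j$. By Hoeffding's inequality, this fails with probability at most $2n\exp(-n^{0.04})$. So with high probability every $\Gamma_i$ is good. For distinct active $a,b$, put
\[
 \Delta_i^{ab}=\Big(k_i\big(\sigma_i(a)/N,\sigma_i(b)/N\big)-k_i(y_i^a,y_i^b)\Big)\mathbf 1_{\{\Gamma_i\text{ good}\}}.
\]
This is a function of column $i$, and $|\Delta_i^{ab}|\le4n^{-0.53}$. Its expectation does not depend on $(a,b)$, because the column is a uniformly random ordering. By \eqref{eq:conc}, $\sum_i\Delta_i^{ab}$ differs from its mean by more than $1/4$ with probability at most $2\exp(-n^{1.06}/(1024d))$. This permits a union bound over $(a,b)$.

So with high probability the differences $S_{ab}-s_{ab}$, $a\ne b$, lie in an interval of length $1/2$. Together with Step IV, this shows that some outcome has the required property.
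\end{proof}

\subsection{Proof of results in Section \ref{sec:31}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
First suppose that all $L_i$ are equal. After scaling, $L=1$ and $k_i\in\mathcal K_\kappa$. If $d<d_0$, then $0\le D_\pi\le d_0$ and any coupling will do. Otherwise take $N$ and $\sigma_i$ from Proposition \ref{prop:qap}. Let $A$ be uniform on $[N]$, let $U$ be independent and uniform on $[0,1)$, and let $\pi^*$ be the law of
\begin{equation}\label{eq:coupling}
 X_i=q_i\Big(\frac{\sigma_i(A)-U}N\Big),\qquad i\in[d].
\end{equation}
Each argument of $q_i$ is uniform, so $\pi^*$ has the required marginals. If $(A',U')$ generates the second sample, then $|D_{\pi^*}-S_{AA'}|\le2d/N$.

Let $\bar S\le d$ be the average of $S_{ab}$ over $a\ne b$. Taking expectations and using $S_{aa}=0$, we get $|M-\bar S|\le3d/N$. Hence, on $\{A\ne A'\}$,
\[
 |D_{\pi^*}-M|\le1+5d/N\le1+10/\gamma .
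\]
The event $\{A=A'\}$ has probability $1/N\le2/(\gamma d)$, and on it $D_{\pi^*}\le4/\gamma$. This proves both assertions for equal $L_i$.

In general, group the coordinates into the sets $I_j=\{i:2^{-j-1}L<L_i\le2^{-j}L\}$, $j\ge0$. On $I_j$, Assumption \ref{ass} holds with the common Lipschitz constant $2^{-j}L$ and with $\kappa/2$ in place of $\kappa$. Apply the first part to each nonempty group, and couple the groups independently. The excesses sum to at most $C(\kappa/2)\sum_j2^{-j}L\le2C(\kappa/2)L$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:ass}]
We omit the index $i$ and write $R(x)=\int\psi(|x-x'|)\,\dd\mu(x')$. In both cases $q$ is Lipschitz and maps $[0,1]$ onto the supporting interval. So $m=R\circ q$ has the same oscillation as $R$ has on that interval.

(i) Take the interval to be $[0,\ell]$. Then $q$ is $(\ell/\beta)$-Lipschitz, which gives the stated Lipschitz constant. By convexity, the integrand of $R(0)+R(\ell)-2R(\ell/2)$ is nonnegative. Keeping only the uniform component of $\mu$ gives
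\[
 R(0)+R(\ell)-2R(\ell/2)\ge\frac{2\beta\theta\ell^p(1-2^{-p})}{p+1}\ge\frac{\beta\theta\ell^p}3 .
\]
So the oscillation of $m$ is at least $\beta\theta\ell^p/6$, as required.

(ii) Take $L_i=\max_{[0,1]}\psi'/\beta$. The right derivative of $R$ at $0$ is $-\int\psi'\,\dd\mu<0$, so $R$ is not constant. Its oscillation is weakly continuous in $\mu$, and the admissible laws form a weakly compact set. Hence the oscillation is bounded below.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:product}]
Combine Jensen's inequality with Theorem \ref{thm:main}. For product costs, take $H(t)=e^t\prod_ih_i(0)$.
\end{proof}

\subsection{Proof of results in Section \ref{sec:32}}

\begin{proof}[Proof of Theorem \ref{thm:variance}]
After scaling, $K=1$. Every coupling is the law of $(q_i(U_i))_{i\in[d]}$ for some uniform variables $U_1,\dots,U_d$.

\step{Step I: the lower bounds.}
Write $k_i(u,v)=\|\Psi_i(u)-\Psi_i(v)\|^2$, where $\Psi_i$ is Hilbert-valued and $\int_0^1\Psi_i=0$. Then $k_i^0(u,v)=-2\langle\Psi_i(u),\Psi_i(v)\rangle$. Put $f_i=m_i-\bar m_i$ and $Z=\sum_if_i(U_i)$. We have $D_\pi-M=Z+Z'+\sum_ik_i^0(U_i,U_i')$, and these three terms are uncorrelated. Therefore
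\begin{equation}\label{eq:var}
 \Var(D_\pi)=V+2\E[Z^2]+4\sum_{i\ne j}\big\|\E[\Psi_i(U_i)\otimes\Psi_j(U_j)]\big\|^2\ge V .
\end{equation}
Since $|D_\pi-M|\le d$, we also get $V\le d\,\E|D_\pi-M|=2d\,\E[(D_\pi-M)_+]$.

\step{Step II: reduction to two-point laws.}
We use the standard decomposition of a centered law into centered two-point laws. Draw $(u_i^-,u_i^+)$ with density $(f_i(u^+)-f_i(u^-))/\int(f_i)_+$ on $\{f_i(u^-)<0<f_i(u^+)\}$, and put $p_i=-f_i(u_i^-)/(f_i(u_i^+)-f_i(u_i^-))$. With the remaining probability, let $u_i^-=u_i^+$ be uniform on $\{f_i=0\}$ and put $p_i=1/2$. Do this independently for all $i$, and let $\mathcal G$ be the resulting $\sigma$-field.

Let $\zeta_i\in\{0,1\}$ satisfy $\E[\zeta_i\mid\mathcal G]=p_i$. Set $U_i=u_i^+$ if $\zeta_i=1$, and $U_i=u_i^-$ otherwise. Then $U_i$ is uniform, and
\[
 Z=\sum_ia_i(\zeta_i-p_i),\qquad a_i=f_i(u_i^+)-f_i(u_i^-)\in[0,1].
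\]
The variables $\E[\Psi_i(U_i)\mid\mathcal G]$ are independent and centered, and $\|\Psi_i(u_i^+)-\Psi_i(u_i^-)\|\le1$. So, for $i\ne j$,
\begin{equation}\label{eq:tensor}
 \big\|\E[\Psi_i(U_i)\otimes\Psi_j(U_j)]\big\|^2\le\E\big[\Cov(\zeta_i,\zeta_j\mid\mathcal G)^2\big].
\end{equation}

\step{Step III: coupling the two-point laws.}
Work conditionally on $\mathcal G$. Let $\zeta_i$ be the final value of a standard Brownian motion started at $p_i$ and absorbed at $\{0,1\}$. Let $A_t$ be the set of coordinates not yet absorbed at time $t$, and write $a(A)=\sum_{i\in A}a_i^2$. As long as $a(A_t)\ge6$, the line spanned by $(a_i)_{i\in A_t}$ is spread, and we run the remaining motions with the covariance from Lemma \ref{lem:cov}. Afterwards we run them independently. The covariance changes only at absorption times.

The sum of the motions with weights $a_i$ is constant in the first phase. Hence $\E[Z^2\mid\mathcal G]\le6/4$.

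Let $\Sigma(t)$ be the covariance at time $t$, with zero entries for absorbed coordinates. Then $\Cov(\zeta_i,\zeta_j)=\int_0^\infty\E[\Sigma_{ij}(t)]\,\dd t$. From any starting point the mean absorption time is at most $1/4$, so $\PP(i\in A_t)\le2^{-\lfloor2t\rfloor}$. Let $A_t'$ be an independent copy of $A_t$. With the convention $0/0=0$, Lemma \ref{lem:cov} gives
\[
 \sum_{i\ne j}\E[\Sigma_{ij}(t)]^2\le16\,\E\Big[\frac{a(A_t\cap A_t')^2}{a(A_t)a(A_t')}\Big]\le16\,\E\Big[\frac{a(A_t\cap A_t')}{a(A_t)}\Big]\le16\cdot2^{-\lfloor2t\rfloor}.
\]
By Minkowski's inequality,
\[
 \Big(\sum_{i\ne j}\Cov(\zeta_i,\zeta_j\mid\mathcal G)^2\Big)^{1/2}\le\int_0^\infty4\cdot2^{-\lfloor2t\rfloor/2}\,\dd t=\frac2{1-2^{-1/2}}<7 .
\]
Now \eqref{eq:var} and \eqref{eq:tensor} give $\Var(D_\pi)\le V+3+4\cdot49<V+200$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:moments}]
The kernel $k_1^0$ is continuous, and $k_1^0(u,u)=\bar m_1-2m_1(u)$ is not constant. So $V$ is a positive multiple of $d$. For $1\le s\le2$, Theorem \ref{thm:variance} gives $\E|D_\pi-M|^s\ge V/(dK)^{2-s}$, and Theorem \ref{thm:main} gives $\E|D_{\pi^*}-M|^s\le(CL)^s+(dK)^sC/d$. For $s\ge2$, Jensen's inequality gives the lower bound $V^{s/2}$. The independent coupling attains this order by Hoeffding's inequality.
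\end{proof}

\subsection{Proof of results in Section \ref{sec:33}}

\begin{proof}[Proof of Theorem \ref{thm:general}]
After scaling, $K=1$. Let $n\ge2$, and call $((j-1)/n,j/n]$ the $j$th \emph{cell}. Define symmetric functions $\bar k_i$ on $\Gamma^2$, zero on the diagonal, by
\[
 \bar k_i(j/n,l/n)=k_i\big((j-1)/n,l/n\big),\qquad j<l .
\]
By monotonicity, $\bar k_i(j/n,l/n)\ge k_i(u,v)$ whenever $u$ and $v$ both lie in the union of cells $j$ and $l$. If $2\le j<l<n$, then also $\bar k_i(j/n,l/n)\le k_i(u,v)$ for $u$ in cell $j-1$ and $v$ in cell $l+1$. Hence the sum of $\bar k_i$ over $\Gamma^2$ is at most $n^2\bar m_i+4n$. In the notation of Lemma \ref{lem:tele}, applied to $\bar k_i$ with $r=0$, this gives $\mathsf A_1\le M+5d/(n-1)$.

We choose the rows in order, by the linear-algebraic rounding familiar from \cite{BF}. For row $l$, consider the families of probability measures $\lambda_i$ on $P_i^l$ with
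\[
 \sum_i\int f_i^{l,e}\,\dd\lambda_i=\sum_i\avg_{P_i^l}f_i^{l,e},\qquad0\le e<l .
\]
They form a nonempty polytope defined by nonnegativity and $d+l$ equations. At a vertex, at most $d+l$ weights are nonzero, so at most $n$ of the $\lambda_i$ are not point masses. Sample $y_i^l\sim\lambda_i$ independently. By Hoeffding's inequality, with positive probability all imbalances of row $l$ are at most $\sqrt{n\log(2n)}$ in absolute value. Fix such a row and continue.

Define the coupling by \eqref{eq:coupling}, with $N=n$ and $\sigma_i(a)=ny_i^a$. If $A\ne A'$, then $D_\pi\le s_{AA'}$. If $A=A'$, then $D_\pi\le s_{Ab}$ for any $b\ne A$. By Lemma \ref{lem:tele},
\[
 D_\pi\le M+\frac{5d}{n-1}+8(1+\log n)\sqrt{n\log(2n)} .
\]
Taking $n=\max\{2,\lceil d^{2/3}/\log d\rceil\}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rect}]
The lower bound is Jensen's inequality. For the upper bound, let $\epsilon=d^{-2}$ and $\psi_i(s)=p_i\log(1+s/\epsilon)$. Then $K\le p\log(1+d^2)$ and $\log c(X,X')\le D_\pi+\sum_ip_i\log\epsilon$. Using $\log(1+t)\le\sqrt t$ and $\E|X_i-X_i'|^{-1/2}\le4\rho$, we obtain
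\[
 M+\sum_ip_i\log\epsilon=\sum_ip_i\,\E[\log(\epsilon+|X_i-X_i'|)]\le\sum_ip_iI(\mu_i)+4p\rho .
\]
Now apply Theorem \ref{thm:general}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With two marginals, the diamond transport offsets a difference in one coordinate against a difference in the other. With many marginals satisfying Assumption \ref{ass}, the offsetting can be almost complete: one coupling keeps the discrepancy below its mean plus a dimension-free constant. This determines the optimal values of the corresponding product-cost problems up to a constant factor, and those of the concave distorted problems up to an additive constant. For discrepancies of negative type, the variance cannot be removed, and its least value is the sum of the distance variances up to $200K^2$. The optimal excess for irregular marginals, and the subexponential behavior of the rectangular cost, remain open.

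\end{document}
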